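# A Sharp Threshold Angle for Minimum-time Paths of Bounded Curvature across Parallel Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanfelice, Yong and Frazzoli gave necessary conditions, including a generalization of Snell's law, for minimum-time paths of a Dubins vehicle whose speed and turning radius change from region to region. We determine how far these conditions are sufficient when the regions are parallel layers, the speeds differ by a factor of at most $K>1$, and the end points lie on opposite sides of the stack, at least two turning radii from it. There is an explicit angle $\varphi_K<90^\circ$, tending to about $81.6^\circ$ as $K\to\infty$, with the following property. A normal extremal that crosses the layers monotonically, with angle of incidence at most $\varphi_K$, is the unique minimum-time path. At every larger angle, there are media in which such an extremal is not optimal, and media with exponentially many optimal paths. The same angle marks a change in complexity. For instances solved by such an extremal with incidence at most $\varphi$, computing the minimum time to a prescribed number of digits takes polynomial time if $\varphi\le\varphi_K$ and is NP-hard if $\varphi>\varphi_K$.

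## 1 Introduction

### 1.1 Background

Dubins [4] proved that a shortest planar path of bounded curvature has at most three pieces, each a circular arc $\mathcal C$ or a segment $\mathcal L$. Proofs based on the maximum principle appear in [1,16]. Sanfelice, Yong and Frazzoli [15] let the speed $v_q$ and the minimum turning radius $r_q$ depend on the region $\mathcal P_q$, and obtained necessary conditions from a hybrid maximum principle. For a subpath $\mathcal{LCL}$ whose turn crosses from $\mathcal P_p$ to $\mathcal P_q$, these conditions give the refraction law

$$\frac{\sin\theta_p}{v_p}=\frac{\sin\theta_q}{v_q},\qquad \frac{r_p}{v_p}\bigl(1-\cos(\theta^*-\theta_p)\bigr)=\frac{r_q}{v_q}\bigl(1-\cos(\theta^*-\theta_q)\bigr).\tag{1}$$

Here $\theta_p,\theta_q$ are the headings of the segments and $\theta^*$ is the heading at the boundary, all measured from the normal. Hérissé and Pepy [8] derived further necessary conditions for heterogeneous environments.

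Without the curvature bound, one obtains the weighted region problem [13]. Its solutions cannot in general be expressed by radicals [3]. For parallel layers, however, the problem is convex: Snell's law is sufficient at every angle, and bisection on the Snell invariant finds the optimal path. It is natural to ask whether the conditions of [15] are equally decisive. The experiments in [15] give reason for doubt, since the solver was sensitive to its initial guess when several crossings were involved.

Other curvature-constrained problems show both kinds of behavior. Goaoc, Kim and Lazard [6] reduced shortest paths through well-separated waypoints to a family of convex programs in the headings. Among polygonal obstacles, the shortest path problem is NP-hard, as shown by Reif and Wang [14] and by Kirkpatrick, Kostitsyna and Polishchuk [9].

### 1.2 Contributions

We consider parallel layers with speed ratio at most $K$, under the end conditions of Assumption 1 below. The results concern normal extremals that cross the layers monotonically, while competing paths are unrestricted. We identify an angle $\varphi_K$ and prove the following.

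- Such an extremal with incidence at most $\varphi_K$ is the unique minimum-time path, for any number of layers and any radii (Theorem 1).
- This fails at every larger angle, already with two speeds (Theorem 2).
- When an optimal path is promised to be such an extremal with incidence at most $\varphi$, high-precision computation of the minimum time is polynomial for $\varphi\le\varphi_K$ and NP-hard for $\varphi>\varphi_K$ (Theorem 3).

To our knowledge, neither global sufficiency nor hardness was known in this setting. Unlike those of [9,14], our hard instances have no obstacles, and the medium depends on a single coordinate. The hardness is of the weak kind, since it uses an exponentially small tolerance.

Two standard ideas enter the proofs. Convexity makes the maximum principle sufficient [11], and a combinatorial problem can be encoded in exponentially many routes of equal cost [2,9,14]. The new point is that one inequality governs both. When it has no solution, an exponential change of variable makes the problem convex. When it has a solution, that solution yields a stack of layers with exactly two best ways through.

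Section 2 formulates the problem, Section 3 proves the three theorems, and Section 4 gives numerical values and an example with only three regions.

### 1.3 Notation

Headings are measured from the positive $y$-axis. For $|s|<1$, let

$$h(s):=\frac{s}{\sqrt{1-s^2}},\qquad g(s):=\frac{3s}{1-s^2}.$$

To *clip* a number to an interval is to replace it by the nearest point of that interval. A real number is *polynomial-time computable* if it can be approximated within $2^{-j}$ in time polynomial in $j$.

## 2 Problem Statement and Solution Approach

Fix $K>1$. Given $N\ge2$ and $y_0<\dots<y_N$, let $\mathcal P_1=\{y\le y_1\}$, $\mathcal P_N=\{y\ge y_{N-1}\}$, and $\mathcal P_q=\{y_{q-1}\le y\le y_q\}$ for $1<q<N$. Region $\mathcal P_q$ has turning radius $r_q>0$ and speed $v_q\in[1/K,1]$. Put $n_q=1/v_q$ and $\delta_q=(y_q-y_{q-1})/r_q$. We write $n$ and $r$ for the corresponding step functions of $y$.

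A *path* is a Lipschitz function $(x,y,\theta)$ of arc length $\ell$ that satisfies, almost everywhere,

$$\dot x=\sin\theta,\qquad \dot y=\cos\theta,\qquad |\dot\theta|\le 1/r_{q(\ell)},$$

where $q(\ell)$ is measurable and $(x,y)\in\mathcal P_{q(\ell)}$. Its travel time is $T=\int n_{q(\ell)}\,d\ell$. Loops, sliding along boundaries, and infinitely many crossings are allowed.

**Problem 1.** Minimize $T$ over paths from $(0,y_0)$ with heading $\theta^i$ to $(x^f,y_N)$ with heading $\theta^f$ modulo $2\pi$. Denote the infimum by $T^*$.

The following assumption is in force throughout.

**Assumption 1.** $|\theta^i|,|\theta^f|<\pi/2$ and $\delta_1,\delta_N\ge2$.

A path is *ascending* if $\cos\theta>0$ everywhere on it. This is what we mean by crossing monotonically. An ascending path is an *extremal* if there are constants $\alpha,\beta_1,\dots,\beta_N$ and an absolutely continuous function $\gamma$ such that, almost everywhere,

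$$\dot\gamma=-\alpha\cos\theta+\beta_q\sin\theta,\qquad \gamma\dot\theta=\frac{|\gamma|}{r_q},\qquad \alpha\sin\theta+\beta_q\cos\theta+\frac{|\gamma|}{r_q}=n_q.\tag{2}$$

These are the conditions of [15, Section 3.1] in the normal case, written in arc length. On a segment with heading $\theta_q$ they give $(\alpha,\beta_q)=n_q(\sin\theta_q,\cos\theta_q)$. The two equations in (1) then express the constancy of $\alpha$ and the continuity of $\gamma$.

We call $\alpha$ the *invariant*. For $|\alpha|<1$, the *angle of incidence* is $\arcsin|\alpha|$. It is the angle that a segment in a layer of speed $1$ makes with the normal.

Our approach is to use $y$ as the independent variable and to release the final abscissa. A *transit* is a path $\Gamma$ that meets all the end conditions, except that its final abscissa $X(\Gamma)$ is arbitrary. An ascending transit is determined by its *profile* $s(y)=\sin\theta$. Since $s':=ds/dy=\dot\theta$, the profiles are exactly the Lipschitz functions $s:[y_0,y_N]\to(-1,1)$ with

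$$|s'|\le1/r,\qquad s(y_0)=s^i:=\sin\theta^i,\qquad s(y_N)=s^f:=\sin\theta^f.$$

Their displacement is $X(s)=\int h(s)\,dy$. They are $1$-Lipschitz in the coordinate $\tau(y)=\int_{y_0}^y dy/r$.

For a parameter $|\alpha|<1$, define

$$f_n(s)=\frac{n-\alpha s}{\sqrt{1-s^2}}-\sqrt{n^2-\alpha^2}.$$

Then

$$f_n'(s)=\frac{ns-\alpha}{(1-s^2)^{3/2}},\qquad \frac{f_n''(s)}{f_n'(s)}=g(s)+\frac1{s-\alpha/n}.\tag{3}$$

Thus $f_n$ vanishes at the *Snell value* $\alpha/n$ and increases strictly away from it. Put $B_q=\sqrt{n_q^2-\alpha^2}$ and $B=\sum_qB_q(y_q-y_{q-1})$. The *excess* of a transit is

$$\mathcal E(\Gamma):=T(\Gamma)-\alpha X(\Gamma)-B=\int(n_q-\alpha\sin\theta-B_q\cos\theta)\,d\ell .$$

For a profile, $\mathcal E(s)=\int f_n(s)\,dy$. Among transits with the same displacement, minimizing $T$ is equivalent to minimizing $\mathcal E$.

Let $V(\alpha)$ be the minimum excess of a profile. It is attained by the Arzelà–Ascoli theorem, because clipping to $[-\bar s,\bar s]$ does not increase the excess when $\max(|\alpha|,|s^i|,|s^f|)\le\bar s<1$.

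## 3 Properties of Optimal Paths

### 3.1 Reduction to ascending paths

We begin with a single layer.

**Lemma 1.** *Let $f$ be continuous on an interval $I$, zero at $p\in I$, nonincreasing to the left of $p$, and nondecreasing to its right. Let $a,b\in I$ and $\delta\ge|a-b|$, and let $\hat p$ be $p$ clipped to $[\frac{a+b-\delta}2,\frac{a+b+\delta}2]$. The minimum of $\int_0^\delta f(s)\,d\tau$ over $1$-Lipschitz functions $s:[0,\delta]\to I$ from $a$ to $b$ is*

$$W(a,b,\delta)=\Bigl|\int_{\hat p}^af\Bigr|+\Bigl|\int_{\hat p}^bf\Bigr|.$$

*This value is nondecreasing in $\delta$.*

**Proof.** Move with slope $\pm1$ from $a$ to $\hat p$, stay there as long as possible, and move with slope $\pm1$ to $b$. The stay has length zero unless $\hat p=p$. At every $\tau$, this function is as close to $p$ as the constraints allow, so it is optimal. If $\hat p\ne p$, then $\hat p$ lies between $p$ and both of $a,b$, and it moves toward $p$ as $\delta$ grows. ∎

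The next lemma shows that nothing is gained by turning back.

**Lemma 2.** *Let $|\alpha|<1$. There are $\eta,c>0$, depending only on $K,\alpha,\theta^i,\theta^f$, such that every transit on which $\cos\theta\le\eta$ somewhere satisfies*

$$\mathcal E(\Gamma)\ge V(\alpha)+c\min_qr_q .$$

*In particular, $T^*\ge\alpha x^f+B+V(\alpha)$.*

**Proof.** Let $\bar s=\max(|\alpha|,|s^i|,|s^f|)$, and let $M$ be the maximum of $f_n(s)$ over $1\le n\le K$ and $|s|\le\bar s$. Put $\bar f_n=\min(f_n,M)$, extended continuously to $[-1,1]$, and

$$\bar{\mathcal E}(\Gamma)=\int\bar f_{n_q}(\sin\theta)\,|\cos\theta|\,d\ell .$$

The integrand of $\mathcal E-\bar{\mathcal E}$ is nonnegative, and it is at least $1-|\alpha|-(K+M)|\cos\theta|$. Choose

$$\eta=\min\Bigl(\frac{\cos\theta^i}2,\ \frac{1-|\alpha|}{4(K+M)}\Bigr).$$

For $\cos\theta$ to pass from $2\eta$ to $\eta$ takes length at least $\eta\min r_q$. Hence $\mathcal E\ge\bar{\mathcal E}+\frac12(1-|\alpha|)\eta\min r_q$ for the transits in question.

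It remains to show that $\bar{\mathcal E}(\Gamma)\ge V(\alpha)$ for every transit. Put $s=\sin\theta$ and $\Lambda=\tau(y_N)\ge4$. Along $\Gamma$ we have $|\dot s|\le|\dot\tau|$ almost everywhere. This includes the times spent on boundaries, where both sides vanish almost everywhere.

*Step 1: the ends.* Until it first reaches $\tau=2$, the transit stays in $\mathcal P_1$. Parametrized by the total variation of $\tau$, the function $s$ on this part is $1$-Lipschitz on an interval of length at least $2$. Replace this part by the path given by Lemma 1 with $\delta=2$ and the same end values of $s$, and translate the remainder horizontally. The headings match, because $\cos\theta\ge0$ at the first arrival. By Lemma 1, $\bar{\mathcal E}$ does not increase.

Treat the part after the last visit to $\tau=\Lambda-2$ in the same way. Now each level $\tau\in[0,2]$ is visited with $|s-s^i|\le\tau$, and each level $\tau\in[\Lambda-2,\Lambda]$ is visited with $|s-s^f|\le\Lambda-\tau$.

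*Step 2: oscillation.* We claim that on a subpath whose $\tau$-range has length $D$, any two values of $s$ differ by at most $D$. We may assume $D<2$. The claim holds on any arc with $|s|<1$ in its interior, since $\tau$ is monotone there. Consequently, the subpath cannot contain both $s=1$ and $s=-1$. If it contains neither, we are done. If it contains $s=1$, every other point is joined by such an arc to a point with $s=1$, so all values lie in $[1-D,1]$. The case $s=-1$ is symmetric.

*Step 3: selection.* For $0<\tau<\Lambda$, let $s_-(\tau)$ and $s_+(\tau)$ be the least and greatest values of $s$ at level $\tau$. Set $s_\pm(0)=s^i$ and $s_\pm(\Lambda)=s^f$. Then

$$s_-(\tau)\le s_+(\tau')+|\tau-\tau'|\qquad\text{for all }\tau,\tau'\in[0,\Lambda].$$

For interior levels, apply Step 2 to a subpath that joins them and stays between them. For an end level, the inequality follows from Step 1, or is trivial if $|\tau-\tau'|\ge2$.

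McShane's formula [12], $\tilde s(\tau)=\inf_{\tau'}(s_+(\tau')+|\tau-\tau'|)$, therefore gives a $1$-Lipschitz function with $s_-\le\tilde s\le s_+$. At each level, $\bar f_n(\tilde s)\le\max(\bar f_n(s_-),\bar f_n(s_+))$. By the area formula, $\bar{\mathcal E}(\Gamma)$ is the integral over $y$ of the sum of $\bar f_n(s)$ over all visits to height $y$. Hence $\int\bar f_n(\tilde s)\,dy\le\bar{\mathcal E}(\Gamma)$. Clipping $\tilde s$ to $[-\bar s,\bar s]$ gives a profile of excess at most $\bar{\mathcal E}(\Gamma)$. ∎

**Lemma 3.** *Let $|\alpha|<1$. A profile $s$ describes an extremal with invariant $\alpha$ if and only if there is a Lipschitz function $\mu(y)$ with*

$$\mu'=f_n'(s),\qquad \mu s'=|\mu|/r\qquad\text{almost everywhere.}\tag{4}$$

*Every local minimizer of $\mathcal E$ among profiles, in the uniform norm, satisfies (4).*

**Proof.** Given (2), let $\mu=\gamma/\cos\theta$. Then $\mu s'=|\mu|/r$ and

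$$\mu'=\frac{-\alpha\cos^2\theta+s(\beta_q\cos\theta+|\gamma|/r)}{\cos^3\theta}=\frac{ns-\alpha}{\cos^3\theta}.$$

Conversely, assume (4). The function $(n-\alpha s)/\cos\theta-|\mu|/r$ has zero derivative almost everywhere in each layer, because $\mu'=0$ almost everywhere on $\{\mu=0\}$. Call its value $\beta_q$, put $\gamma=\mu\cos\theta$, and reverse the computation.

For the last claim, the classical maximum principle applies, since the data are discontinuous only in the independent variable $y$. It gives (4) with $\mu'=\lambda_\circ f_n'(s)$, where $\lambda_\circ\in\{0,1\}$ and $(\lambda_\circ,\mu)\neq0$. If $\lambda_\circ=0$, then $\mu$ is a nonzero constant and $|s^f-s^i|=\tau(y_N)\ge4$, which is impossible. ∎

### 3.2 Sufficiency up to the threshold angle

Call $\alpha\in(0,1)$ *supercritical* if there are $a,b$ with $\alpha/K<a<b<\alpha$ and

$$g(b)-\frac1{\alpha-b}\;>\;g(a)+\frac1{a-\alpha/K}.\tag{5}$$

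**Lemma 4.** *The supercritical values form an interval $(\sigma_K,1)$ with $\sigma_K<1$. If $0\le\alpha\le\sigma_K$ and*

$$m:=\min_{\alpha/K<a<1}\Bigl(g(a)+\frac1{a-\alpha/K}\Bigr)>0,$$

*then for every $n\in[1,K]$, $f_n(s)$ is a strictly convex function of $z=e^{ms}$.*

**Proof.** The supercritical set is open. Since $g(b)-1/(1-b)=(2b-1)/(1-b^2)\to\infty$ as $b\to1$, it contains all $\alpha$ close to $1$.

Now replace $(\alpha,a,b)$ by $(\alpha+t,a+t/K,b+t)$, where $0<t<1-\alpha$. The denominators in (5) do not change. The difference $g(b)-g(a)$ does not decrease, because $g$ is increasing and convex on $(0,1)$. This proves the first claim.

For the second, we use (3) to show that $f_n''\ge mf_n'$. If $s>\alpha/n$, then $f_n'>0$ and

$$f_n''/f_n'\ge g(s)+\frac1{s-\alpha/K}\ge m.$$

If $s<\alpha/n$, then $f_n'<0$ and

$$f_n''/f_n'\le g(s)-\frac1{\alpha-s}\le m.$$

Indeed, if the last inequality failed, a point $a$ attaining $m$ would have $g(a)<g(s)$. Then $a<s$, and (5) would hold with $b=s$.

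Thus $e^{-ms}f_n'(s)=m\,df_n/dz$ is nondecreasing. Being analytic and nonconstant, it is strictly increasing. ∎

The *threshold angle* is $\varphi_K:=\arcsin\sigma_K$.

**Theorem 1 (sufficiency).** *Under Assumption 1, an ascending extremal with invariant $|\alpha|\le\sigma_K$ is the unique minimum-time path between its end configurations. Its excess is $V(\alpha)$.*

**Proof.** By reflection in the $y$-axis, assume $\alpha\ge0$. Let $s$ be the profile of the extremal, let $\mu$ be as in (4), and let $\tilde s\ne s$ be any other profile. Lemma 4 and integration by parts give

$$\mathcal E(\tilde s)-\mathcal E(s)>\int\mu'\,\frac{e^{m(\tilde s-s)}-1}{m}\,dy=\int e^{m(\tilde s-s)}\Bigl(\frac{|\mu|}r-\mu\tilde s'\Bigr)dy\ge0 .$$

The boundary terms vanish because the two profiles agree at both ends. Hence $s$ is the only profile of excess $V(\alpha)$. By Lemma 2, every transit that is not ascending has larger excess as well. ∎

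### 3.3 Nonoptimal extremals above the threshold angle

Fix $\alpha\in(\sigma_K,1)$ and put $p=\alpha/K$. A *cell* is a stack of layers consisting of a slow part ($n=K$) and an adjacent fast part ($n=1$), each of $\tau$-length $1$. Let $t\in[0,1]$ be the $\tau$-distance from their common boundary. The radii in the two parts are positive step functions $\rho_S(t)$ and $\rho_F(t)$. The width of each layer is its radius times its $\tau$-length.

For $a\in[p,\alpha]$, define

$$s_a=\max(p,a-t)\ \text{ on the slow part},\qquad s_a=\min(\alpha,a+t)\ \text{ on the fast part}.$$

This is a single turn between the two Snell directions, crossing the common boundary with $\sin\theta=a$. Its excess is $E=E_S+E_F$, where

$$E_S(a)=\int_0^1\rho_Sf_K(s_a)\,dt,\qquad E_F(a)=\int_0^1\rho_Ff_1(s_a)\,dt.$$

Its displacement $\xi(a)$ is Lipschitz and strictly increasing. Turning the cell upside down preserves $E$ and $\xi$. Scaling its radii and widths by $\nu$ multiplies both by $\nu$.

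A *chain* is a medium with an even number of cells between two fast half-planes of radius $1$. The cells alternate in orientation, so that parts of equal speed meet at all junctions. For a chain we take $s^i=s^f=\alpha$. Any choice of one $s_a$ per cell, extended by the constant $\alpha$, is a profile. We call such profiles *standard*.

**Lemma 5.** *Let $s$ be a profile in a chain. In each cell, let $a$ be the value of $s$ at $t=0$, clipped to $[p,\alpha]$, and let $\hat s$ be the resulting standard profile. Then, pointwise, $f_n(s)\ge f_n(\hat s)$, with equality only where $s=\hat s$. Moreover, there is $C=C(\alpha)$ such that*

$$|h(s)-h(\hat s)|\le\varepsilon+\frac C\varepsilon\bigl(f_n(s)-f_n(\hat s)\bigr)\qquad\text{for }0<\varepsilon\le1.\tag{6}$$

**Proof.** If $\hat s>p$ at a slow point, then $a>p$, so $s\ge s|_{t=0}-t\ge a-t=\hat s$. Similarly, if $\hat s<\alpha$ at a fast point, then $s\le\hat s$. Thus $\hat s$ always lies between $s$ and the Snell value, which proves the first claim.

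In terms of $w=h(s)$, we have $f_n=n\sqrt{1+w^2}-\alpha w-\sqrt{n^2-\alpha^2}$. This function is convex, and its second derivative is at least some $2/C>0$ for $|w|\le h(\alpha)+1$. Moving from $h(\hat s)$ away from the minimizer by $u\ge\varepsilon$ therefore raises it by at least $u\varepsilon/C$. This gives (6). ∎

We now turn inequality (5) into a cell with two optimal states.

**Lemma 6.** *There is a cell with at most six layers for which $E$ has exactly two minimizers $a^-<a^+$. Both lie in $(p,\alpha)$, and for some $c>0$ and some integer $\kappa\ge2$,*

$$E(a)-\min E\ge c\,\operatorname{dist}(a,\{a^-,a^+\})^\kappa.\tag{7}$$

*If $K$ and $\alpha$ are rational, the breakpoints and the values of $\rho_F$ and $\rho_S/\lambda_*$ can be taken rational for some $\lambda_*>0$. In that case $\lambda_*$, $\min E$ and $\xi(a^\pm)$ are polynomial-time computable.*

**Proof.** *Step 1: critical points of any cell.* We have

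$$E_S'(a)=\int_0^{a-p}\rho_S(t)f_K'(a-t)\,dt,\qquad E_F'(a)=\int_0^{\alpha-a}\rho_F(t)f_1'(a+t)\,dt.$$

So $E_S'>0$ except at $p$, where it vanishes, and $E_F'<0$ except at $\alpha$, where it vanishes. All minimizers of $E$ are therefore interior.

Write $\rho_S=\sum c_j\mathbf 1_{[t_j,1]}$ and $\rho_F=\sum c_j'\mathbf 1_{[t_j',1]}$, with nonzero coefficients, distinct breakpoints in each sum, and $t_0=t_0'=0$. Then

$$E'(a)=\sum_{t_j<a-p}c_jf_K(a-t_j)-\sum_{t_j'<\alpha-a}c_j'f_1(a+t_j').$$

Consider one of the finitely many open intervals on which the index sets are constant, and let $\bar t,\bar t'$ be the largest shifts that occur. The expression is analytic on $(\bar t-1,1-\bar t')$, which contains the closure of that interval.

This expression is not identically zero. If $\bar t>0$, exactly one term is unbounded as $a\to\bar t-1$. If $\bar t'>0$, the same holds as $a\to1-\bar t'$. If both shifts are zero, the expression is strictly increasing on $[p,\alpha]$.

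Hence $E'$ has finitely many zeros, each of finite order on either side. It follows that (7) holds with the finite set of all minimizers in place of $\{a^-,a^+\}$.

*Step 2: a tie.* Choose a solution $(a_0,b_0)$ of (5) with $d=b_0-a_0$ rational. By (3), inequality (5) says precisely that

$$R_0(a):=-f_1'(a+d)/f_K'(a)$$

has positive logarithmic derivative at $a_0$. So $R_0(a_1)<R_0(a_2)$ for some $a_1<a_2$ in $(p,\alpha-d)$.

Let $\rho_S=1/\varepsilon$ on $[0,\varepsilon]$ and $\rho_F=1/\varepsilon$ on $[d,d+\varepsilon]$, and let both equal $\varepsilon$ elsewhere. As $\varepsilon\to0$, the ratio $R=-E_F'/E_S'$ converges pointwise to $R_0$ on $(p,\alpha-d)$. Fix a small rational $\varepsilon$ with $R(a_1)<R(a_2)$.

Suppose that $\lambda E_S+E_F$ had a unique minimizer $a(\lambda)$ for every $\lambda>0$. Then $a(\lambda)$ would be continuous, with limits $\alpha$ at $0$ and $p$ at $\infty$, and it would satisfy $R(a(\lambda))=\lambda$. It would thus be a decreasing bijection onto $(p,\alpha)$ with inverse $R$. This contradicts $R(a_1)<R(a_2)$. Hence some $\lambda_*>0$ gives at least two minimizers. Multiply $\rho_S$ by $\lambda_*$.

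*Step 3: exactly two minimizers.* If there are more, choose a rational $a^\circ$ between the second and the third, and double $\rho_S$ on $[a^\circ-p,1]$. This leaves $E$ unchanged for $a\le a^\circ$ and increases it strictly for $a>a^\circ$. Each part of the cell has at most three layers.

*Step 4: computability.* Let $K,\alpha$ be rational. Put $\hat E_S=E_S/\lambda_*$ and $\Phi(\lambda)=\min(\lambda\hat E_S+E_F)$. For rational $\lambda>0$, Step 1 shows that the critical points form a finite semialgebraic set, defined by a formula of fixed size with rational coefficients. They can be approximated in polynomial time. So can $\Phi(\lambda)$, because $f_n$ and $h$ have elementary antiderivatives.

Fix a rational $w$ strictly between $\hat E_S(a^-)$ and $\hat E_S(a^+)$. Since

$$\Phi(\lambda)\le\Phi(\lambda_*)+(\lambda-\lambda_*)\hat E_S(a^\pm),$$

the concave function $\Phi(\lambda)-w\lambda$ has its maximum at $\lambda_*$ and falls off at least linearly on both sides. Ternary search therefore computes $\lambda_*$ in polynomial time.

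The numbers $a^\pm$ are algebraic over $\mathbb Q(\lambda_*)$, and the polynomial-time computable reals form a real closed field [10]. Finally, $\min E$ and $\xi(a^\pm)$ are elementary expressions in these numbers. ∎

**Theorem 2 (sharpness).** *Let $\sigma_K<\alpha<1$. There are instances satisfying Assumption 1, with speeds $1$ and $1/K$ only, of each of the following kinds.*

a) *There are at most $14$ regions, and some ascending extremal with invariant $\alpha$ meets the end conditions but is not a minimum-time path.*

b) *For any given $k\ge1$, there are at most $12k+2$ regions and exactly $\binom{2k}k$ minimum-time paths. All of them are ascending extremals with invariant $\alpha$.*

**Proof.** For a), take two copies of the cell of Lemma 6. Multiply $\rho_S$ by $1+\varepsilon$ in the first and by $1-\varepsilon$ in the second. Fix small disjoint closed intervals centered at $a^-$ and $a^+$. For small $\varepsilon>0$, each cell has an interior minimizer on each interval. Call these the low and high states. Since $E_S$ is strictly increasing, the low state is strictly cheaper in the first cell and the high state is strictly cheaper in the second.

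Scale the second cell so that the two states differ by the same displacement in both cells, and form a chain. By Lemma 5, the standard profile (high, low) is a local minimizer of $\mathcal E$. By Lemma 3, it is an extremal. The profile (low, high) has the same displacement and smaller excess, so it is faster.

For b), form a chain of $2k$ identical cells from Lemma 6. By Lemmas 2 and 5, the transits of least excess are exactly the $2^{2k}$ standard profiles with each $a\in\{a^-,a^+\}$. They are extremals by Lemma 3. Let $x^f$ be the displacement obtained by using $a^+$ exactly $k$ times. Since $\xi(a^-)\ne\xi(a^+)$, exactly $\binom{2k}k$ of them reach $x^f$. ∎

### 3.4 Complexity of the minimum time

Fix a rational $K>1$ and a number $\sigma\in(0,1)$.

**Problem 2.** The input consists of rational data $y_q,v_q,r_q,x^f,s^i,s^f$ for Problem 1, satisfying Assumption 1, and a rational tolerance, all in binary. It is promised that some minimum-time path is an ascending extremal with $|\alpha|\le\sigma$. Compute $T^*$ within the tolerance.

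We need one more observation: a long segment absorbs a change of displacement cheaply.

**Lemma 7.** *Let $|\alpha|<1$ and $\omega\in\mathbb R$. Suppose a profile equals $\alpha/n_q$ on an interval of length $L\ge\max(2r_q,\,4|\omega|/(1-|\alpha|))$ in $\mathcal P_q$. Then its displacement can be changed by $\omega$ at an additional excess of at most $C\omega^2/L$, where $C=C(K,\alpha)$.*

**Proof.** Add a symmetric tent of signed height $u$ on that interval, with $|u|\le(1-|\alpha|)/2$. The result is a profile. Since $h'\ge1$, the displacement has derivative at least $L/2$ with respect to $u$, so some $|u|\le2|\omega|/L$ suffices. The additional excess is $O(Lu^2)$. ∎

**Theorem 3 (complexity threshold).** *Problem 2 is solvable in polynomial time if $\sigma\le\sigma_K$. It is NP-hard if $\sigma>\sigma_K$. Hardness holds even with two speeds, and with all radii and all widths of inner layers in a compact subinterval of $(0,\infty)$ depending only on $K$ and $\sigma$.*

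**Proof.** *The case $\sigma\le\sigma_K$.* The function

$$G(\alpha)=\alpha x^f+B+V(\alpha)=\min_s\bigl[T(s)+\alpha(x^f-X(s))\bigr]$$

is concave. Lemma 2, Theorem 1 and the promise give $T^*=\max_{|\alpha|\le\sigma_K}G(\alpha)$.

Fix a rational $\bar s<1$ of polynomial size with $\bar s\ge\max(\sigma_K,|s^i|,|s^f|)$. Profiles may be restricted to $|s|\le\bar s$, so $G$ has a Lipschitz constant of polynomial bit length. By (5) and quantifier elimination, $\sigma_K$ is a fixed algebraic number. Ternary search and reflection thus reduce the task to approximating $V(\alpha)$ for rational $\alpha\in[0,\sigma_K]$.

Let $W_q$ be the function of Lemma 1 for $f_{n_q}$. Then $V(\alpha)$ is the minimum of

$$F=\sum_{q=1}^Nr_qW_q(s_{q-1},s_q,\delta_q)$$

subject to $s_0=s^i$, $s_N=s^f$, $|s_q|\le\bar s$ and $|s_q-s_{q-1}|\le\delta_q$. The last constraint is automatic for $q=1$ and $q=N$. In the variables $z_q=e^{ms_q}$, $1\le q<N$, the feasible set is the polytope

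$$e^{-m\bar s}\le z_q\le e^{m\bar s}\quad(1\le q<N),\qquad e^{-m\delta_q}z_{q-1}\le z_q\le e^{m\delta_q}z_{q-1}\quad(1<q<N).$$

The function $F$ is convex on this polytope. Indeed, it is a partial minimum of $\mathcal E$, which is convex in $z(\cdot)=e^{ms(\cdot)}$ by Lemma 4, over the convex set defined by $|z'|\le mz/r$.

The number $m$ is algebraic of bounded degree and lies in a fixed compact subinterval of $(0,\infty)$. So $F$ and the constraints can be evaluated to any precision in polynomial time. The polytope contains a ball about $(1,\dots,1)$. The radius of this ball, an outer radius, and a Lipschitz constant of $F$ can all be taken of polynomial bit length.

A linear function can be weakly optimized in oracle-polynomial time over a convex body given by a weak membership oracle, an inner ball and an outer ball [7, Section 4.3]. Applying this result to the truncated epigraph of $F$ completes the algorithm.

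*The case $\sigma>\sigma_K$.* Fix a rational $\alpha\in(\sigma_K,\sigma)$ and the cell of Lemma 6. Below, all constants depend only on $K$ and $\sigma$. We reduce from the following NP-complete form of Partition [5, problem SP12]: given positive integers $w_1,\dots,w_{2k}$, are there signs $\epsilon_j=\pm1$ with $\sum\epsilon_j=0$ and $\sum\epsilon_jw_j=0$?

*Step 1: construction.* Put $S=\sum w_j$ and $\nu_j=1+w_j/(2S)\in[1,2]$. The sum $\sum\epsilon_j\nu_j$ is an integer multiple of $1/(2S)$, and it vanishes exactly for solutions.

Form a chain of $2k$ copies of the cell, scaled by $\nu_1,\dots,\nu_{2k}$. Take $y_N-y_{N-1}=2$ and $y_1-y_0=L=C_1k^2$, with a large integer constant $C_1$. Set

$$x^f=(L+2)h(\alpha)+\frac{\xi(a^-)+\xi(a^+)}2\sum_j\nu_j,\qquad D=\frac{\xi(a^+)-\xi(a^-)}2>0.$$

By Lemma 5, $V:=V(\alpha)=(\min E)\sum\nu_j=O(k)$. The standard profile that uses $a^{\epsilon_j}$ in cell $j$ has excess $V$ and displacement $x^f+D\sum\epsilon_j\nu_j$. Put $T_0=\alpha x^f+B+V$. If there is a solution, its profile reaches $x^f$ in time $T_0$.

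*Step 2: the gap.* Suppose $\mathcal E(s)\le V+\Delta$, where $0<\Delta\le1$. Let $\hat s$ be as in Lemma 5, with parameters $a_j$. Since $V\le\mathcal E(\hat s)\le\mathcal E(s)$, inequality (7) places each $a_j$ within $O(\Delta^{1/\kappa})$ of some $a^{\epsilon_j}$. Integrating (6) with $\varepsilon=\sqrt\Delta$ gives $|X(s)-X(\hat s)|=O(L\sqrt\Delta)$. Hence

$$\Bigl|X(s)-x^f-D\sum_j\epsilon_j\nu_j\Bigr|=O(L\Delta^{1/\kappa}).$$

Take $\Delta=(C_2LS)^{-\kappa}$, with a large integer constant $C_2$. If there is no solution, then $|\sum\epsilon_j\nu_j|\ge1/(2S)$ for all signs, and so

$$|X(s)-x^f|\le\frac D{4S}\quad\Longrightarrow\quad\mathcal E(s)>V+\Delta.\tag{8}$$

*Step 3: rational data.* Replace $\lambda_*$ and $x^f$ by rationals within a small $\zeta>0$, keeping all $\tau$-lengths. All data are now rational, and the radii and inner widths lie in a fixed compact subinterval of $(0,\infty)$.

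As functions of $\tau$, the profiles are unchanged. The radii change by a factor $1+O(\zeta)$, and only in the slow parts. Also $|h|\le C(1+f_n)$. Therefore a profile of excess $O(k)$ in either medium has the same excess and displacement in the other, up to $O(k\zeta)$. The constant $B$ also changes by $O(k\zeta)$.

*Step 4: the promise.* Let $\tilde V=O(k)$ be the minimum excess in the rounded medium. By Lemma 5, it is attained by a standard profile, which misses the target abscissa by $O(k)$. By Lemma 7, some profile reaches the target with excess at most $\tilde V+O(1/C_1)$.

For large $C_1$, Lemma 2 shows that every path at least this fast has $\cos\theta>\eta$ throughout. By the Arzelà–Ascoli theorem, there is an ascending minimum-time path. Let $s$ be its profile.

By Lemma 5, the cells contribute at least $\tilde V$ to its excess. Hence $\int_{y_0}^{y_1}f_1(s)\,dy=O(1/C_1)$. Since $s$ is $1$-Lipschitz on $[y_0,y_1]$, it is uniformly close to $\alpha$ there. For large $C_1$, we get $0<s<\sigma$ on this interval.

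The classical maximum principle, now with the displacement constraint, gives $(\lambda_\circ,\alpha',\mu)\ne0$ with $\lambda_\circ\in\{0,1\}$ and

$$\mu'=\frac{\lambda_\circ ns-\alpha'}{(1-s^2)^{3/2}},\qquad\mu s'=|\mu|/r.$$

If $\mu'$ had no zero in $(y_0,y_1)$, then $\mu$ would be strictly monotone there. The profile would then have constant slope $\pm1$ on an interval of length $L/2\ge2$, which is impossible. So $\alpha'=\lambda_\circ s(y)$ for some $y\in(y_0,y_1)$.

If $\lambda_\circ=0$, then $\alpha'=0$ and $\mu$ is a nonzero constant, which is impossible for the same reason. Thus $\lambda_\circ=1$. By Lemma 3, the path is an extremal with invariant $\alpha'\in(0,\sigma)$, so the promise holds.

*Step 5: decision.* If Partition has a solution, Steps 1 and 3 and Lemma 7 give $T^*\le T_0+O(k\zeta)$ for the rounded instance. Otherwise, Steps 3 and 4 and (8) give $T^*\ge T_0+\Delta-O(k\zeta)$, provided $k\zeta$ is small compared with $1/S$.

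Choose $\zeta$ to be a sufficiently small constant multiple of $\Delta/k$. Approximations of $T^*$ and $T_0$ within $\Delta/10$ then distinguish the two cases. By Lemma 6, both the rounded instance and the approximation of $T_0$ can be computed in polynomial time. ∎

## 4 Examples

### 4.1 Values of the threshold angle

The right side of (5) decreases as $K$ grows, so $\sigma_K$ is nonincreasing. In the limit $K\to\infty$, the least value of that side is

$$m_\infty=\min_{0<a<1}\Bigl(g(a)+\frac1a\Bigr)=\sqrt{\frac{59+11\sqrt{33}}8},$$

attained at $a^2=(\sqrt{33}-5)/4$. Thus $\alpha$ is supercritical for some $K$ exactly when $g(b)-1/(\alpha-b)>m_\infty$ for some $b<\alpha$. It follows that

$$\lim_{K\to\infty}\sigma_K=\min_{g(b)>m_\infty}\Bigl(b+\frac1{g(b)-m_\infty}\Bigr)\approx0.9892 .$$

Evaluating (5) gives the following rounded values, which are not used in the proofs.

| $K$ | $2$ | $4$ | $10$ | $\infty$ |
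|---|---|---|---|---|
| $\sigma_K$ | $0.9948$ | $0.9921$ | $0.9904$ | $0.9892$ |
| $\varphi_K$ | $84.2^\circ$ | $82.8^\circ$ | $82.1^\circ$ | $81.6^\circ$ |

For instance, with $K=4$, $\alpha=0.993$, $a=0.58$ and $b=0.957$, the two sides of (5) are about $6.34$ and $5.64$.

### 4.2 One strip and two terrains

Reaching the exact threshold required radii of our choosing. At angles close enough to $90^\circ$, the refraction law fails to be sufficient for every pair of terrains with different speeds. This includes a common turning radius, and also the common bound on angular velocity treated in [15].

**Proposition 1.** *Let a slow terrain have speed $1/K$ and radius $r_S$, and let a fast terrain have speed $1$ and radius $r_F$. For a suitable fast strip between two slow half-planes, there is an ascending extremal of type $\mathcal{LCLCL}$ that satisfies (1) at both boundaries and is not a minimum-time path.*

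**Proof.** Let the strip have $\tau$-length $2d$, let $t$ be the $\tau$-distance to the nearer boundary, and put $p=\alpha/K$. Take $s^i=s^f=p$. For $a\in[p,\alpha]$, consider the profile equal to $\max(p,a-t)$ outside the strip and to $\min(\alpha,a+t)$ inside. Its excess is $2E(a)$, where

$$E(a)=r_S\int_p^af_K+r_F\int_a^{\min(\alpha,a+d)}f_1 .$$

The function $H=r_Sf_K-r_Ff_1$ is strictly increasing on $[p,\alpha]$ and has an interior zero $a^*$.

If $d>\alpha-a^*$, the profile with $a=a^*$ has type $\mathcal{LCLCL}$. It satisfies (4) with $\mu=\operatorname{sign}(s')\,rf_n(s)$, which is continuous because $H(a^*)=0$. So it is an extremal and obeys (1).

In the limiting case $\alpha=1$, $d=1-a^*$, we have $f_1(s)=\sqrt{(1-s)/(1+s)}$. Since $H(a^*-u)=O(u)$,

$$E'(a^*-u)=H(a^*-u)+r_F\sqrt{\frac u{2-u}}>0$$

for small $u>0$. Thus $E(a^*-u)<E(a^*)$ for some fixed $u>0$.

Both $a^*$ and $E$ depend continuously on the parameters up to $\alpha=1$; note that $0\le f_1\le1$ on $[p,\alpha]$. The strict inequality therefore persists for some $\alpha<1$ and some $d>\alpha-a^*$. By Lemma 7, if the first segment is long enough, the difference in displacement can be corrected at a cost smaller than this gain. ∎

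## 5 Conclusion

For ascending normal extremals across parallel layers under Assumption 1, the conditions of [15] certify global optimality up to the angle $\varphi_K$. No larger angle works for all media with speed ratio at most $K$. Beyond $\varphi_K$, no additional optimality conditions can lead to a polynomial-time, high-precision algorithm unless P = NP. Our reduction does not exclude an algorithm whose running time is polynomial in the reciprocal of the tolerance. We have also not determined the threshold when all layers share one turning radius. By Theorem 1 and Proposition 1, the sufficiency threshold in that case lies in $[\varphi_K,90^\circ)$.
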